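# Generic Bounded Gain Schedules Do Not Globally Stabilize a Nearly Linear Transport PDE with Recirculation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling a backstepping gain on the outlet value stabilizes a transport PDE with nonlinear recirculation locally, even when the gain is approximated by a neural operator. We ask whether a better schedule or a more accurate approximation can make this guarantee global. The answer is no for a class of nonnegative recirculation gains that are periodic in the outlet value and satisfy an explicit amplification condition. Among all schedules that are bounded together with their derivatives up to any fixed order $m\ge2$, an open dense set produces an exponentially growing closed-loop solution. For the recirculation gain $B+\kappa Be^{-B}\sin\nu$, this happens when $\kappa>e$ and $B$ is large. When $\kappa\le1$, a fixed gain and all nearby schedules are globally stabilizing. For spatially varying recirculation, the constant in the small-gain condition for the fixed gain is optimal: no bounded schedule can raise it while tolerating approximation errors.

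## I. Introduction

*a) Goals and results.* Lamarque, Bhan, Vazquez and Krstic [1] control a transport PDE with recirculation gain $\beta(x,\nu)$, where $\nu$ is the outlet value. Their feedback is linear in the state, with a gain scheduled on $\nu$. They prove local exponential stability in $H^1$ for every sufficiently accurate approximation of the scheduled backstepping kernel, and their simulations show this design failing for larger initial conditions.

This leaves open whether locality is caused by the choice of kernel, by the accuracy of the neural operator (NO), or by the form of the feedback. We give a class of plants for which neither a different bounded kernel nor a higher accuracy yields a global guarantee. One member of the class is
$$u_t=u_x+\big(5+0.1\sin u(0,t)\big)\,u(0,t).$$
A nonlinear predictor brings every state of this plant to zero in unit time. Yet every bounded smooth schedule, even one designed with full knowledge of the nonlinearity, is arbitrarily close to an open set of schedules with unbounded solutions. If $0.1$ is replaced by $0.03$, a fixed gain and all nearby schedules are globally stabilizing.

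*b) Gain scheduling.* The slow-variation requirement of gain scheduling (GS) for ODEs is surveyed in [2], and examples in which particular designs fail appear in [3], [4]. Stability under arbitrary scheduling signals is sufficient for GS to work. It is in general not necessary, because the scheduling signal is tied to the state. Our main task is to show that a destabilizing signal can nevertheless be produced by the outlet of an autonomous closed loop.

*c) Backstepping for nonlinear PDEs.* The linear design is due to [5], and an explicit scheduled design appears in [6]. To our knowledge, [1] is the strongest published guarantee for outlet scheduling on this class of plants. Volterra-series feedback linearization has since been developed for hyperbolic PDEs [7]. Its feedback laws are not scheduled gains, and it does not address their limits.

*d) Learned approximations.* NO approximation of backstepping gains began with [8]. Recent work proves local practical stability for learned Volterra controllers [9] and exponential stability for event-triggered scheduling of linear time-varying plants [10]. These are sufficient conditions for specific designs. We know of no earlier obstruction that covers all bounded outlet schedules.

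*e) Origin of the tools.* The reduction to an integral delay equation is standard [11]. Comparing two continuations that the controller cannot affect in time is in the spirit of impossibility arguments for uncertain systems, such as [12]. That nonlinear boundary conditions make hyperbolic PDEs iterate interval maps is known from [13], [14]. We also use the classical nested-interval argument for expanding maps. In our problem the maps depend on the solution itself, and we must prove that they keep expanding.

*f) Paper outline.* Sec. II introduces the closed loop. Sec. III identifies a generic property of schedules, and Sec. IV states the main result. Secs. V and VI construct a growing solution of a switched linear system, and Sec. VII converts it into a solution of the nonlinear loop. Sec. VIII gives the matching positive result, and Sec. IX gives examples.

*g) Contributions.* We prove a generic instability theorem for bounded outlet schedules. Its threshold is asymptotically sharp within a factor $e$ for spatially constant recirculation, and sharp in the limit of concentrated recirculation. We also exhibit an explicit analytic error that destabilizes the schedule of [1] on the plant above, however small its amplitude.

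The theorem does not exclude a nowhere dense set of globally stabilizing schedules, or designs in which the schedule and accuracy are chosen anew for each bounded set of initial states. It does not cover unbounded schedules or dynamic controllers. The proof uses that $\beta$ keeps oscillating as $|\nu|\to\infty$, so that $\beta(x,\nu)\nu$ is not globally Lipschitz.

*h) Notation.* We write $(f*g)(x)=\int_0^xf(x-s)g(s)\,ds$. The inner product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$, the norm of $L^p(0,1)$ is $\|\cdot\|_p$, and $u(t)=u(\cdot,t)$. We set $\operatorname{sgn}0=1$, $\mathbb N=\{0,1,\dots\}$ and
$$\|f\|_*=\max_{x\in[0,1]}\Big|\int_0^xf\Big|,\qquad \Omega(f)=f(0)^2+\|f\|_2^2+\|f'\|_2^2 .$$

## II. Outlet-Scheduled Feedback for a Hyperbolic PDE with Nonlinear Recirculation

Consider, for $x\in[0,1]$ and $t\ge0$,
$$u_t(x,t)=u_x(x,t)+\beta(x,u(0,t))\,u(0,t),\qquad u(1,t)=U(t),\tag{1}$$
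$$U(t)=\int_0^1g(x,u(0,t))\,u(x,t)\,dx.\tag{2}$$
We call $g$ the *schedule* and abbreviate $g(\nu)=g(\cdot,\nu)$. Let $\mathcal G^m$, $m\ge2$, be the Banach space of $C^m$ functions on $[0,1]\times\mathbb R$ whose derivatives of orders $0,\dots,m$ are bounded.

The schedule of [1] is $g(x,\nu)=k(1-x,\nu)$, where $k=-\beta+\beta*k$ for each $\nu$. For accurate approximations of it and sufficiently small $\Omega_0$, Theorems 3 and 5 of [1] give $M,\alpha>0$ such that
$$\Omega(u(0))\le\Omega_0\quad\Longrightarrow\quad\Omega(u(t))\le Me^{-\alpha t}\,\Omega(u(0)).\tag{3}$$

Throughout the paper,
$$\beta(x,\nu)=\beta_0(x)+b(x)\phi(\nu),\qquad 0\le b\le\beta_0,\tag{4}$$
where $\beta_0,b\in C^2[0,1]$, and $\phi\in C^2(\mathbb R)$ has period $p$, maximum $1$ and minimum $-1$. These plants satisfy the hypotheses of [1], with bounds that are uniform over $\nu\in\mathbb R$. Fix $\nu_\pm$ with $\phi(\nu_\pm)=\pm1$, and put
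$$\Lambda_\pm=\nu_\pm+p\mathbb Z,\qquad\beta^\theta=\beta_0+\theta b.$$

Let $|\theta(t)|\le1$. By integration along characteristics, a solution of $u_t=u_x+\beta^{\theta(t)}(x)u(0,t)$ with outlet $y(t)=u(0,t)$ satisfies
$$u(x,t)=y(t+x)-\int_0^x\beta^{\theta(t+s)}(x-s)\,y(t+s)\,ds.\tag{5}$$
Hence the condition $u(1,t)=\langle g(\nu),u(t)\rangle$ is equivalent to $y(t+1)=\Phi[y,\theta](t,\nu)$, where
$$\Phi[y,\theta](t,\nu)=\int_t^{t+1}H(s-t,\nu,\theta(s))\,y(s)\,ds,\tag{6}$$
$$H(s,\nu,\theta)=g(s,\nu)+\beta^\theta(1-s)-\int_s^1g(x,\nu)\beta^\theta(x-s)\,dx.\tag{7}$$
The functions $H,H_s,H_\nu,H_\theta,H_{\nu\theta}$ are bounded, and
$$\partial_\nu\Phi[y,\theta](t,\nu)=\langle g_\nu(\nu),u(t)\rangle.\tag{8}$$
With $\Phi^y=\Phi[y,\phi(y)]$, the closed loop (1), (2) becomes
$$y(t+1)=\Phi^y(t,y(t)),\qquad t\ge0.\tag{9}$$

An initial state $u_0\in H^1$ is *compatible* if $u_0(1)=\langle g(u_0(0)),u_0\rangle$. Such a state determines $y$ on $[0,1]$ through (5), and then on successive unit intervals through (9). Each step is a Volterra equation with a locally Lipschitz nonlinearity of linear growth. The solution is therefore unique and global, and (9) propagates its $H^1$ regularity.

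Equation (5) also shows that the plant itself is globally stabilizable. It determines $y$ on $[t,t+1)$ from $u(t)$. The predictor feedback $U(t)=-\int_0^1\beta(1-s,y(t+s))y(t+s)\,ds$, of the kind used in [15], then gives $u(t)=0$ for $t>1$.

## III. Sensitive Schedules Are Generic

By (8) and (9), a change of the outlet value at time $t$ is passed to time $t+1$ with the factor $\langle g_\nu(y(t)),u(t)\rangle$. We need this factor to be comparable to the size of the state.

**Definition 1.** A schedule $g$ is *$(\mu,c,P)$-sensitive* if the following holds. For every $f$ with $\|f\|_\infty\le1$ and $\|f\|_*\ge\mu$, every $\zeta\in\mathbb R$ and each sign $s$, there is $\nu\in\Lambda_s$ with
$$|\nu-\zeta|\le P,\qquad|\langle g_\nu(\nu),f\rangle|\ge c .$$
The set $\mathcal S_\mu\subset\mathcal G^m$ consists of the schedules that are $(\mu,c,P)$-sensitive for some $c,P>0$.

**Lemma 1** *[Genericity].* For every $\mu>0$, the set $\mathcal S_\mu$ is open and dense in $\mathcal G^m$. The constants $c,P$ can be chosen locally uniformly on $\mathcal S_\mu$.

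*Proof.* A perturbation that changes $g_\nu$ by at most $c/2$ turns a $(\mu,c,P)$-sensitive schedule into a $(\mu,c/2,P)$-sensitive one. It remains to prove density.

Choose smooth functions $e_1,\dots,e_J$ such that each indicator $\mathbf 1_{[0,x]}$ is within $\mu/2$ of one of them in $L^1$. Every $f$ in Definition 1 then satisfies $|\langle e_j,f\rangle|\ge\mu/2$ for some $j$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi'(0)=1$ whose translates by the points of $\Lambda_+\cup\Lambda_-$ have disjoint supports.

Let $g\in\mathcal G^m$ and $\epsilon>0$. The functions $g_\nu(\nu)$ are bounded in $C^1[0,1]$. They can therefore be divided into finitely many classes, say $n$, of $L^1$-diameter at most $\epsilon\mu/4$. Cut each of $\Lambda_\pm$ into groups of $n+1$ consecutive points, and label the groups cyclically by $1,\dots,J$.

Every group contains distinct points $\nu',\nu''$ whose functions lie in the same class. For each group, add $\epsilon e_j(x)\chi(\nu-\nu')$ to $g$, where $j$ is its label. The resulting schedule $\hat g$ satisfies $\|\hat g-g\|_{\mathcal G^m}=O(\epsilon)$.

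If $\|f\|_\infty\le1$ and $|\langle e_j,f\rangle|\ge\mu/2$, then in every group with label $j$,
$$|\langle\hat g_\nu(\nu')-\hat g_\nu(\nu''),f\rangle|\ge\epsilon\mu/4 .$$
Thus $\hat g$ is $(\mu,\epsilon\mu/8,P)$-sensitive with $P=(J+1)(n+1)p$. ∎

## IV. Main Result: Generic Schedules Have Unbounded Solutions

Define the nonnegative kernels $q_0$ and $q$ on $[0,1]$ by
$$q_0=b+\beta_0*q_0,\qquad q=b+(\beta_0-b)*q.\tag{10}$$
They measure how strongly a change of $\phi$ is amplified before the input can reach the outlet.

**Condition (A).** There are rational numbers $0<h\le T\le1-h$ and a continuous function $\omega\ge0$ on $[0,h]$ such that
$$\int_0^h\omega(s)\,q(T+s-r)\,ds>\omega(r)\qquad\text{for all }r\in[0,h].\tag{11}$$

For constants $\beta_0=B$ and $b=\delta$ with $B-\delta\ge2$, Sec. IX shows that (A) holds when $\delta>(B-\delta)e^{1-(B-\delta)}$.

**Theorem 1** *[Generic failure of global stabilization].* Let $\beta$ have the form (4) and satisfy (A), and let $m\ge2$. There is an open dense set $\mathcal U\subset\mathcal G^m$ with the following property. For every $g\in\mathcal U$, there are $\gamma>0$ and a compatible Lipschitz initial state for which the solution of (1), (2) satisfies
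$$\|u(t)\|_2\ge e^{\gamma t},\qquad t\ge0 .$$

Consequently, for every nominal $g\in\mathcal G^m$ and every $\epsilon>0$, there are a schedule within $\epsilon$ of $g$ and a finite $\Omega_0$ for which (3) fails for all $M,\alpha>0$. The stability theorems of [1] use the NO only through bounds on the errors in $k,k_x,k_\nu,k_{x\nu}$, all of which the $\mathcal G^2$ norm controls. Neither theorem therefore has a global version for these plants, even if the backstepping schedule is replaced by any other element of $\mathcal G^2$.

The proof occupies Secs. V–VII. In these sections we assume (A), fix $K$, and consider schedules with $\|g\|_{\mathcal G^2}\le K$. **The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the plant and $K$.** Further dependence is shown by a subscript.

Since (11) is strict, we may add a small constant to $\omega$. We thus assume that $\omega>0$ and that the left side of (11) is at least $\lambda\omega(r)$ for some $\lambda>1$.

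## V. Growth of a Switched Reference System

We first treat the scheduling variable as a free signal. For a positive integer $N$, let $t_i=i/N$ and call $I_i=[t_i,t_{i+1})$ a *cell*. Given numbers $\nu_i$, put $\nu(t)=\nu_i$ and $\theta(t)=\phi(\nu_i)$ on $I_i$. The *reference system* is
$$\begin{aligned}v_t&=v_x+\beta^{\theta(t)}(x)\,z(t),& z(t)&=v(0,t),\\ v(1,t)&=V(t):=\langle g(\nu(t)),v(t)\rangle,\qquad& v(x,0)&=A>0\quad(0\le x<1).\end{aligned}\tag{12}$$
It is solved along characteristics, with $z$ right-continuous. Formula (5) holds for $(v,z)$. For $t-1+x\ge0$ we also have
$$v(x,t)=V(t-1+x)+R(x,t),\qquad R(x,t)=\int_{t-1+x}^t\beta^{\theta(s)}(x+t-s)z(s)\,ds.\tag{13}$$
Define
$$L(t)=\|v(t)\|_1,\qquad a(t)=\sup_{0\le x<1,\ 0\le s\le t}|v(x,s)|,\qquad a_i=a(t_i).$$
Note that $R(\cdot,t)$ has Lipschitz constant at most $Ca(t)$.

**Lemma 2** *[Bounds for arbitrary switching].* For every sequence $(\nu_i)$, every $t\ge0$ and $0\le s\le S$,
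$$L(t)/C\le\int_t^{t+1}|z|\le CL(t),\tag{14}$$
$$L(t+s)\le C_SL(t),\qquad a(t+s)\le a(t)+C_SL(t),\tag{15}$$
$$\|v(t+s)-v(t)\|_*\le Cs\,a(t+s).\tag{16}$$
Moreover,
$$|\langle g(\nu),f\rangle|+|\langle g_\nu(\nu),f\rangle|\le C\|f\|_*\qquad(f\in L^1,\ \nu\in\mathbb R),\tag{17}$$
$$|z(t)-z(t_i)|\le Ca_i/N\qquad(t\in I_i).\tag{18}$$

*Proof.* Formula (5) and Gronwall's inequality give (14). For $s\le1$, integration along characteristics gives
$$L(t+s)\le L(t)+\int_t^{t+s}(|V|+C|z|),\qquad a(t+s)\le a(t)+\sup_{[t,t+s]}|V|+C\int_t^{t+s}|z|.$$
Since $|V|\le CL$, (15) follows from (14), Gronwall's inequality and iteration. In particular $a(t+2)\le Ca(t)$, which we use freely below.

The time derivative of $\int_0^xv$ is $v(x,t)-z(t)+z(t)\int_0^x\beta^{\theta(t)}$, which gives (16). Integration by parts gives (17).

For $t<1$ we have $z(t)=A+\int_0^t\beta^{\theta(s)}(t-s)z(s)\,ds$, and for $t\ge1$ we have $z(t)=V(t-1)+R(0,t)$. On $I_i$ the integral terms have Lipschitz constant at most $Ca_i$. So does $V(t-1)$, by (16) and (17), because $t-1$ stays in one cell. This proves (18). ∎

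Let $w>0$ be such that $1/w$, $h/w$ and $T/w$ are integers, and let $Nw$ be an even integer. The intervals $[jw,(j+1)w)$ are called *windows*.

A *rule* selects the $\nu_i$ of a window from two data: the history of (12) up to the start of that window, and a sign $\sigma$ assigned to the window. The rule is *$\eta_0$-aligned* if it always achieves
$$|\phi(\nu_i)-\sigma\operatorname{sgn}z(t_i)|\le\eta_0 .$$

**Lemma 3** *[Growth under every aligned rule].* There are $\eta_0,\gamma>0$ and $C_*\ge1$, depending only on the plant and $K$, with the following property. For all $w,N$ as above with $N\ge1/\eta_0$, all $A>0$ and every $\eta_0$-aligned rule, the signs can be chosen so that
$$a(t)\le C_*L(t),\qquad L(t)\ge Ae^{\gamma t}/C_*,\qquad t\ge0.\tag{19}$$

*Proof.* Alignment and (18) give
$$\theta(t)z(t)=\sigma|z(t)|+O(\eta_0a(t)).\tag{20}$$

*One step.* Suppose the solution has been constructed up to the start $\tau$ of a window. Let $z^\pm(s)$ be the outlet at time $\tau+s$ when the sign $\pm$ is used from $\tau$ onward. Set
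$$D=z^+-z^-,\qquad Z=\max(|z^+|,|z^-|),\qquad Q(\tau)=\int_0^h\omega Z .$$
Both continuations start from the same state. By (5) and (20), on $[0,1)$,
$$D=\beta_0*D+b*(|z^+|+|z^-|)+O(\eta_0a(\tau)).$$
The resolvent kernel of $\beta_0$ is bounded and nonnegative, so $D\ge-C\eta_0a(\tau)$. Therefore
$$|z^+|+|z^-|\ge2Z-|D|\ge2Z-D-C\eta_0a(\tau),$$
and hence
$$D\ge(\beta_0-b)*D+2b*Z-C\eta_0a(\tau).$$
Since $\beta_0-b\ge0$, it follows that $D\ge2q*Z-C\eta_0a(\tau)$. Condition (A) now yields
$$\int_0^h\omega(s)D(T+s)\,ds\ge2\lambda Q(\tau)-C\eta_0a(\tau).$$
Thus one sign $\sigma$ satisfies
$$\int_0^h\omega(s)|z^\sigma(T+s)|\,ds\ge\lambda Q(\tau)-C\eta_0a(\tau).$$
Use that sign on $[\tau,\tau+T)$. Keeping the same sign afterwards is one of the two continuations from $\tau+T$, so
$$Q(\tau+T)\ge\lambda Q(\tau)-C\eta_0a(\tau).\tag{21}$$

*One round.* Let $\tau_0$ be the start of a window, and consider the continuation with sign $+$. By (14), $\int|z|\ge L(\tau_0)/C$ on one of the intervals $[\tau_0+jh,\tau_0+(j+1)h]$ with $0\le j<1/h$. Use the sign $+$ until the left endpoint $\tau$ of that interval. Then $Q(\tau)\ge L(\tau_0)/C$.

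Now take $n$ steps (21), ending at $\tau_1=\tau+nT$. By (14), $Q(\tau_1)\le CL(\tau_1)$. Together with (15), this gives a constant $C_n\ge1$ such that
$$L(\tau_1)\ge\lambda^nL(\tau_0)/C-C_n\eta_0a(\tau_0),\qquad a(\tau_1)\le a(\tau_0)+C_nL(\tau_0).$$
Fix $n\ge1$ with $\lambda^n/C\ge3$, and let $\eta_0=C_n^{-2}$. If $a(\tau_0)\le C_nL(\tau_0)$, then
$$L(\tau_1)\ge2L(\tau_0),\qquad a(\tau_1)\le C_nL(\tau_1).$$

Since $a(0)=L(0)=A$, the rounds can be repeated indefinitely. Each lasts between $T$ and $nT+1$. For $t\in[\tau_0,\tau_1]$ we have $a(t)\le a(\tau_1)$ and, by (15), $L(t)\ge L(\tau_1)/C$. This proves (19). ∎

## VI. Keeping the Reference State Visible to the Schedule

Growth in $L^1$ is not enough for our purpose. The state could oscillate so rapidly in $x$ that the factor (8) is negligible. We prevent this with a rule that writes a small step into the boundary input. The step remains visible while it crosses the domain, because the recirculation contributes only the Lipschitz term in (13).

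**Lemma 4** *[Visible reference solution].* Let $\eta>0$. There are $\mu_0>0$ and a positive function $c_0\mapsto\mu_1(c_0)$, depending only on the plant, $K$ and $\eta$, with the following property. Suppose that, for some $c_0,P_0>0$,
$$g\text{ is }(\mu_0,c_0,P_0)\text{-sensitive}\qquad\text{and}\qquad g\in\mathcal S_{\mu_1(c_0)}.\tag{22}$$
Then there are $c\in(0,1]$ and $P>0$ such that, for arbitrarily large $N$ and every $A>0$, some sequence $(\nu_i)$ yields (19) and, for all $i$,
$$|\nu_i-z(t_i)|\le P,\qquad\rho_i:=\frac{|\langle g_\nu(\nu_i),v(t_i)\rangle|}{a_i}\ge c,\qquad|\phi'(\nu_i)|\le\eta\rho_i.\tag{23}$$

*Proof.* We choose constants in $(0,1)$ in the following order:

1. $\mu_0$ is small in terms of the plant and $K$.
2. $\ell$ is small in terms of these, $c_0$ and $\eta$.
3. The window length $w$ is small compared with $\mu_0$ and $c_0\ell$.
4. $\mu_1$ is given by (25) below.

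Let $g$ be $(\mu_1,c_1,P_1)$-sensitive, and put $P=1+\max(p,P_0,P_1)$.

Each $\bar\nu\in\Lambda_\pm$ has two *companions*: points within $\ell$ of $\bar\nu$, at least $\ell$ apart, at which $\phi$ takes the same value. To find them, take whichever of $\bar\nu\pm\ell$ has its $\phi$-value closer to $\phi(\bar\nu)$, and apply the intermediate value theorem on the other side of $\bar\nu$.

Consider a window $W=[\tau,\tau+w)$ with sign $\sigma$, and write $s_i=\sigma\operatorname{sgn}z(t_i)$. Call $W$ *marked* if $\|v(\tau)\|_*\ge\mu_0a(\tau)$. In what follows, ties are broken by any fixed convention.

*The rule on a marked window.* For successive cells, choose $\bar\nu_i\in\Lambda_{s_i}$ with
$$|\bar\nu_i-z(t_i)|\le P_0,\qquad|\langle g_\nu(\bar\nu_i),v(\tau)\rangle|\ge c_0a(\tau).$$
The value $\nu_i$ will be a companion of $\bar\nu_i$. By (5), the outlet on $W$ depends only on $v(\tau)$ and the numbers $\phi(\nu_i)$. The points $\bar\nu_i$ therefore do not depend on which companions are used.

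By Taylor's formula, the companions can be named $\nu_i',\nu_i''$ so that
$$\langle g(\nu_i')-g(\nu_i''),v(\tau)\rangle\ge(c_0\ell-C\ell^2)\,a(\tau).$$
Let $\psi=1$ on the first half of $W$ and $\psi=-1$ on the second half. We have two options: use $\nu_i'$ on the first half and $\nu_i''$ on the second, or do the reverse. In both cases, (16) and (17) give
$$V(t)=\langle g(\nu(t)),v(\tau)\rangle+O(wa(\tau)),\qquad t\in W.$$
The two values of $\int_W\psi V$ thus differ by at least $w(c_0\ell-C\ell^2-Cw)a(\tau)\ge\frac12c_0\ell wa(\tau)$. The rule takes an option with
$$\Big|\int_W\psi V\Big|\ge\tfrac14c_0\ell w\,a(\tau).\tag{24}$$

On these cells, (16) and (17) also give $|\langle g_\nu(\nu_i),v(t_i)\rangle|\ge(c_0-C\ell-Cw)a(\tau)$, so $\rho_i\ge c_0/C$. Furthermore, $|\phi'(\nu_i)|\le C\ell\le\eta\rho_i$ and $|\phi(\nu_i)-s_i|\le C\ell^2\le\eta_0$.

*The rule on an unmarked window.* Choose $\nu_i\in\Lambda_{s_i}$ within $P$ of $z(t_i)$. If $\|v(t_i)\|_*\ge\mu_1a_i$, choose it so that also $\rho_i\ge c_1$. Here $\phi(\nu_i)=s_i$ and $\phi'(\nu_i)=0$.

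The rule is $\eta_0$-aligned, so Lemma 3 provides signs for which (19) holds. To obtain (23) with $c=\min(1,c_1,c_0/C)$, it remains to prove that $\|v(t)\|_*\ge\mu_1a(t)$ for all $t\ge0$.

*A marked window starts in every interval $[t-1,t]$.* For $t\le1$ this holds because the first window is marked. Suppose that it fails for some $t>1$. Then (16), (17) and $w\le\mu_0$ give
$$\|v(s)\|_*+|V(s)|\le C\mu_0a(t),\qquad s\in[t-1,t].$$
By (13), $\|R(\cdot,t)\|_*\le C\mu_0a(t)$. Comparing the Lipschitz function $R(\cdot,t)$ with its averages over intervals of length $\sqrt{\mu_0}$ gives $\|R(\cdot,t)\|_\infty\le C\sqrt{\mu_0}\,a(t)$. Hence $L(t)\le C\sqrt{\mu_0}\,a(t)$. This contradicts (19) when $\mu_0$ is small.

*The state is always visible.* Let a marked window $W$ start at $\tau\in[t-1,t]$. If $t<\tau+w$, then (16) gives $\|v(t)\|_*\ge\mu_0a(\tau)/2$. Otherwise, (13), (24) and $\int_W\psi=0$ give
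$$4\|v(t)\|_*\ge\Big|\int_W\psi(s)\,v(s+1-t,t)\,ds\Big|\ge\big(\tfrac14c_0\ell w-Cw^2\big)a(\tau)\ge\tfrac18c_0\ell w\,a(\tau).$$
Since $a(t)\le Ca(\tau)$, the required inequality holds with
$$\mu_1=\min(\mu_0,c_0\ell w)/C.\tag{25}$$
This number does not depend on $c_1$, $P_0$, $P_1$, $N$ or $A$, so the order of the choices is consistent. ∎

## VII. An Unbounded Solution in the Original Plant Variable

We now find a solution of (9) whose outlet stays near $\nu_i$ on most of each cell. When the state is large, the map $y(t)\mapsto y(t+1)$ expands strongly near $\nu_i$. This lets the initial state encode the whole switching sequence.

**Lemma 5** *[The closed loop follows the reference].* There is $\eta>0$, depending only on the plant and $K$, with the following property. If $g$ satisfies (22) for this $\eta$, then (1), (2) has a locally Lipschitz solution with $\|u(t)\|_1\ge e^{\gamma t}$ for all $t\ge0$.

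*Proof.* Take a reference solution from Lemma 4, with $A\ge P+1$, and let $0<r\le c$. The parameters $\eta,r,N,A$ are fixed below. Write $\Phi^*=\Phi[z,\theta]$, so that $z(t+1)=\Phi^*(t,\nu_i)$ for $t\in I_i$. By (6) and (15), there is $C_1\ge2$, depending only on the plant and $K$, such that
$$|\Phi^*(t,\nu)|\le(C_1-1)a(t),\qquad2a(t+1)\le C_1a(t).$$

*Candidate outlets.* Define
$$J_i=\Big[\nu_i-\frac r{\rho_i},\ \nu_i+\frac r{\rho_i}\Big],\qquad E=\bigcup_{i=0}^{N-1}\Big[t_i+\frac1{4N^2},\ t_{i+1}-\frac1{4N^2}\Big].$$
Each $J_i$ has half-length at most $1$. Let $\mathcal Y$ be the set of continuous functions $y$ on $[0,\infty)$ such that
$$|y(t)|\le C_1a(t)\ \text{ for all }t,\qquad y(t)\in J_i\ \text{ for }t\in I_i\cap(E+\mathbb N).$$
This set is convex and closed under locally uniform convergence. It is nonempty: since $|\nu_i|\le2a_i$, it contains the piecewise affine function equal to $\nu_i$ on $I_i\cap(E+\mathbb N)$ and to $0$ at every $t_i$.

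*Comparison with the reference.* Put
$$\varepsilon=\eta r+\frac{r^2}{c^2}+\frac1N+\frac{P+1}A .$$
Let $y\in\mathcal Y$. On $I_j\cap(E+\mathbb N)$, inequalities (18) and (23) give
$$|y-z|\le1+P+Ca_j/N,\qquad|\phi(y)-\theta|\le\eta r+Cr^2/c^2 .$$
The remaining times have measure at most $1/N$ in any unit interval. Since $a_i\ge A$, it follows that, for $t\in I_i$,
$$\int_t^{t+1}\big(|y-z|+|\phi(y)-\theta|\,|z|\big)\le C\varepsilon a_i .$$
Let $u^y$ be defined by (5) with $\phi(y)$ in place of $\theta$. Using (5), (6), (8), (16)–(18) and (23), we obtain for $t\in I_i$
$$\|u^y(t)-v(t)\|_1+\sup_\nu\big(|\Phi^y-\Phi^*|+|\Phi^y_\nu-\Phi^*_\nu|\big)(t,\nu)\le C_2\varepsilon a_i,\tag{26}$$
$$|\Phi^y_\nu(t,\nu)-\langle g_\nu(\nu_i),v(t_i)\rangle|\le C_2(\varepsilon+r/c)\,a_i\qquad(\nu\in J_i),\tag{27}$$
$$|\Phi^y(t,\nu_i)-\nu_{i+N}|+1\le C_2\varepsilon a_i.\tag{28}$$
The constant $C_2\ge1$ depends only on the plant and $K$.

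*Choice of parameters.* Set $\eta=1/(8C_2)$. Lemma 4 then supplies $c$ and $P$. Set $r=\eta c^2/C_*$, and take $N$ and $A$ so large that $1/N\le\eta r$ and $(P+1)/A\le\eta r$. Then
$$C_2\varepsilon\le r/2,\qquad C_2(\varepsilon+r/c)\le c/2,\qquad A\ge64C_*/c^2 .$$
By (27), for $y\in\mathcal Y$ and $t\in I_i$,
$$|\Phi^y_\nu(t,\nu)|\ge\rho_ia_i/2\ge ca_i/2\ge2\qquad(\nu\in J_i).\tag{29}$$
Thus $\Phi^y(t,J_i)$ contains the interval of radius $ra_i/2$ about $\Phi^y(t,\nu_i)$. By (28),
$$\Phi^y(t,J_i)\supset J_{i+N}.\tag{30}$$
Finally, (19) and (26) give
$$\sup_\nu|\Phi^y(t,\nu)|\le C_1a(t),\qquad\|u^y(t)\|_1\ge L(t)/2\ge e^{\gamma t}.\tag{31}$$

*Encoding the switching sequence.* Fix $y\in\mathcal Y$ and $t\in E\cap I_i$. We seek a sequence with
$$Y_n(t)\in J_{i+nN},\qquad Y_{n+1}(t)=\Phi^y(t+n,Y_n(t)),\qquad n\ge0.\tag{32}$$
By (30), the starting points that meet the first $n$ requirements form a decreasing family of nonempty compact sets. Hence such a sequence exists. By (29) it is unique, since the distance between two such sequences would at least double at each step while remaining at most $2$.

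Let $t,t'\in E\cap I_i$ and $\Delta_n=|Y_n(t)-Y_n(t')|$. By (6), $\Phi^y(\cdot,\nu)$ has Lipschitz constant at most $Ca_j$ on $I_j$. Together with (29), this gives
$$\Delta_n\le\tfrac12\Delta_{n+1}+(C/c)\,|t-t'| .$$
Since $\Delta_n\le2$ for all $n$, iteration yields $\Delta_0\le(2C/c)|t-t'|$. So $Y_0$ is Lipschitz on each component of $E$, uniformly in $y$.

*Fixed point.* Define $\tilde y=\mathcal Ty$ as follows. Put $\tilde y=Y_0$ on $E$, $\tilde y(0)=0$ and $\tilde y(1)=\Phi^y(0,0)$, and interpolate affinely on the rest of $[0,1]$. Extend it by
$$\tilde y(t+1)=\Phi^y(t,\tilde y(t)),\qquad t\ge0.\tag{33}$$
The endpoint values make $\tilde y$ continuous.

On $E$ we have $|\tilde y|\le a(1)+P+1\le C_1A$, and (31) gives $|\tilde y(1)|\le C_1A$. Hence $|\tilde y|\le C_1A$ on $[0,1]$. By (31)–(33), $\tilde y\in\mathcal Y$.

On each strip $[0,n]\times\mathbb R$, the function $\Phi^y$ is Lipschitz, uniformly in $y\in\mathcal Y$. The functions $\mathcal Ty$ are therefore uniformly Lipschitz on each bounded interval. By the Arzelà–Ascoli theorem, $\mathcal T\mathcal Y$ is relatively compact.

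If $y_j\to y$ in $\mathcal Y$, then $\Phi^{y_j}\to\Phi^y$ uniformly on each strip. Every limit point of $\mathcal Ty_j$ lies in $\mathcal Y$, satisfies (33), vanishes at $0$, and is affine on the components of $[0,1]\setminus E$. By uniqueness in (32), it equals $\mathcal Ty$. Thus $\mathcal T$ is continuous.

The Schauder–Tychonoff theorem states that a continuous map of a nonempty closed convex subset of a Fréchet space into a compact part of that subset has a fixed point. A fixed point $y$ of $\mathcal T$ is locally Lipschitz and satisfies (9). So $u^y$ solves (1), (2), including the compatibility condition at $t=0$. Its growth is given by (31). ∎

*Proof of Theorem 1.* Let $\mathcal U$ be the interior of the set of schedules that have the asserted solution. Take any ball in $\mathcal G^m$, and let $K$ bound the $\mathcal G^2$ norm on it. Lemmas 5 and 4 determine $\eta$, $\mu_0$ and $\mu_1(\cdot)$.

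By Lemma 1, the ball contains a second ball whose elements are all $(\mu_0,c_0,P_0)$-sensitive with the same $c_0,P_0$. By Lemma 1 again, the second ball contains a third that lies in $\mathcal S_{\mu_1(c_0)}$. By Lemma 5 and $\|u\|_2\ge\|u\|_1$, the third ball lies in $\mathcal U$. Hence $\mathcal U$ is dense. ∎

## VIII. A Fixed Gain Below the Threshold

When the amplification is weak, no scheduling is needed. Let $k_0=-\beta_0+\beta_0*k_0$ and $g^0(x,\nu)=k_0(1-x)$. The following small-gain result shows how close Condition (A) is to being necessary.

**Theorem 2** *[Global stabilization near a fixed gain].* Let $\beta$ have the form (4), with $\|q_0\|_1<1$. Let $g\in\mathcal G^2$ satisfy
$$\sup|g-g^0|<\frac{1-\|q_0\|_1}{1+2\|\beta_0\|_\infty}.$$
Then there is $\alpha>0$ such that, for every $\Omega_0>0$, estimate (3) holds for compatible initial states with some $M=M(\Omega_0)$.

*Proof.* For $g^0$, formula (7) gives
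$$H(1-x,\nu,\theta)=(k_0+\beta^\theta-k_0*\beta^\theta)(x)=\theta\,(b-k_0*b)(x)=\theta q_0(x).$$
For $g$, there is therefore $\varrho\in(0,1)$ with
$$\int_0^1\sup_{\nu\in\mathbb R,\,|\theta|\le1}|H(s,\nu,\theta)|\,ds\le\varrho.\tag{34}$$
By (9), $|y(t+1)|\le\varrho\max_{[t,t+1]}|y|$. With $X=\Omega(u(0))^{1/2}$, this and (5) yield $\max_{[n,n+1]}|y|\le C\varrho^nX$.

Let $d_n=\|\dot y\|_{L^2(n,n+1)}$. Differentiating (5) and (9) gives
$$d_0\le CX,\qquad d_{n+1}\le C\varrho^nX(d_n+1).$$
For $X>0$, the ratios $e_n=d_n/(\varrho^nX)$ satisfy $e_{n+1}\le(C/\varrho)(\varrho^n\sqrt{\Omega_0}\,e_n+1)$. Since $\varrho^n\to0$, they are bounded in terms of $\Omega_0$. Now (5) gives (3) with $\alpha=-2\ln\varrho$. ∎

## IX. Examples

**Corollary 1** *[Nearly linear plants].* Let $\beta(x,\nu)=B+\delta\phi(\nu)$, with $\phi$ as in (4) and $0<\delta\le B-2$.

1. If $\delta<B/(e^B-1)$, Theorem 2 applies.
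2. If $\delta>(B-\delta)e^{1-(B-\delta)}$, Theorem 1 applies.

In particular, for $\delta=\kappa Be^{-B}$ and large $B$, the first case holds if $\kappa\le1$ and the second if $\kappa>e$.

*Proof.* Here $q_0(x)=\delta e^{Bx}$, which gives the first claim. Put $B_-=B-\delta$, so that $q(x)=\delta e^{B_-x}$. For $\omega(s)=e^{-B_-s}$ and $T=1-h$, inequality (11) reads $\delta he^{B_-(1-h)}>1$. This holds at $h=1/B_-\le1/2$, and hence at a nearby rational $h\le1/2$. ∎

For $B=5$, the value $\delta=0.03$ falls in the first case. The value $\delta=0.1$ falls in the second, since $4.9e^{-3.9}<0.0992$. The thresholds do not depend on the period of $\phi$, so Theorem 1 also applies to plants with arbitrarily small $\sup|\beta_\nu|$.

For the backstepping schedule of [1] on these plants, (7) becomes
$$H(1-x,\nu,\theta)=\delta\,(\theta-\phi(\nu))\,e^{(B+\delta\phi(\nu))x}.$$
Thus (34) holds for this schedule and its neighbors when $\kappa<1/2$ and $B$ is large. Asymptotically, no bounded schedule that tolerates errors can enlarge this range of $\delta$ by more than a factor $2e$.

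**Corollary 2** *[The small-gain constant is optimal].* For every $\kappa>1$, there is a smooth plant of the form (4) with $\|q_0\|_1=\kappa$ to which Theorem 1 applies.

*Proof.* Choose $0<d<1/8$ with $\kappa\cos4\pi d>1$. Let $\phi=\sin$, and let $\beta_0=b$ be a smooth bump of integral $\kappa$ that is even about $3/4$ and positive exactly on $(3/4-d,3/4+d)$. Since $b*b=0$ on $[0,1]$, we have $q=q_0=b$.

Take $h=1/4$, $T=3/4$ and $\omega(s)=\sin4\pi s$. The function $\sin4\pi s$ is nonpositive on $[-d,0]$ and on $[h,h+d]$. Hence
$$\int_0^h\omega(s)b(T+s-r)\,ds\ge\int_{-d}^d\sin\big(4\pi(r+\xi)\big)\,b(T+\xi)\,d\xi\ge\kappa\cos(4\pi d)\,\omega(r).$$
This proves (11) for $0<r<h$. At $r=0$ and $r=h$, the left side is positive and $\omega(r)=0$. ∎

**Corollary 3** *[An explicit destabilizing error].* Let $\beta$ have the form (4) with $\phi=\sin$, and let (A) hold. For every $G\in C^2([0,1]\times[-1,1])$ and every $\epsilon\ne0$, the schedule
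$$g(x,\nu)=G(x,\sin\nu)+\epsilon\,e^{x\sin(\sqrt2\,\nu)}$$
has an exponentially growing solution from a compatible Lipschitz initial state.

The term $G$ covers the exact backstepping schedule, every $C^2$ fixed gain, and every other $C^2$ design based on the frozen plant.

*Proof.* For $\nu\in\Lambda_\pm$, we have $\langle g_\nu(\nu),f\rangle=\sqrt2\,\epsilon F_f(\sqrt2\,\nu)$, where
$$F_f(\xi)=\cos\xi\int_0^1xe^{x\sin\xi}f(x)\,dx .$$
If $F_f\equiv0$, all moments of $xf(x)$ vanish, so $f=0$. The set $\{\|f\|_\infty\le1,\ \|f\|_*\ge\mu\}$ is weak-$*$ compact, and $f\mapsto\max|F_f|$ is lower semicontinuous. Thus $\max|F_f|$ has a positive lower bound on this set.

The functions $F_f$ are $2\pi$-periodic and uniformly Lipschitz. Since $\sqrt2$ is irrational, the points $\sqrt2\,\nu$, $\nu\in\Lambda_\pm$, visit every arc of a given length modulo $2\pi$ with uniformly bounded gaps. Therefore $g\in\mathcal S_\mu$ for every $\mu>0$, and Lemma 5 applies. ∎

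## X. Conclusion

For plants of the form (4) that satisfy Condition (A), the guarantee of [1] cannot be made global by choosing another bounded outlet schedule or by reducing the approximation error. At large amplitude, even a very weak generic dependence of the gain on the outlet lets the initial state prescribe a destabilizing switching sequence. Below a nearly matching threshold, a fixed gain already gives global convergence and tolerates errors.

Three questions remain open: the exact threshold between $\kappa=1$ and $\kappa=e$, the existence of exceptional globally stabilizing schedules above it, and the size of the smallest destabilizing initial state.

## References

[1] M. Lamarque, L. Bhan, R. Vazquez, and M. Krstic, "Gain scheduling with a neural operator for a transport PDE with nonlinear recirculation," arXiv:2401.02511, 2024.

[2] W. J. Rugh and J. S. Shamma, "Research on gain scheduling," *Automatica*, vol. 36, no. 10, pp. 1401–1425, 2000.

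[3] J. S. Shamma and M. Athans, "Gain scheduling: Potential hazards and possible remedies," *IEEE Control Systems Magazine*, vol. 12, no. 3, 1992.

[4] P. J. W. Koelewijn *et al.*, "Pitfalls of guaranteeing asymptotic stability in LPV control of nonlinear systems," arXiv:2004.13370, 2020.

[5] M. Krstic and A. Smyshlyaev, "Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays," *Systems & Control Letters*, vol. 57, no. 9, pp. 750–758, 2008.

[6] A. A. Siranosian, M. Krstic, A. Smyshlyaev, and M. Bement, "Gain scheduling-inspired boundary control for nonlinear partial differential equations," *Journal of Dynamic Systems, Measurement, and Control*, vol. 133, no. 5, 2011.

[7] M. Krstic, "Feedback linearization of hyperbolic PDEs with Volterra nonlinearities," arXiv:2604.27400, 2026.

[8] L. Bhan, Y. Shi, and M. Krstic, "Neural operators for bypassing gain and control computations in PDE backstepping," *IEEE Transactions on Automatic Control*, 2023.

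[9] M. Krstic, "Approximate feedback linearization for a nonlinear hyperbolic PDE class, Part II: Neural operator," arXiv:2607.04362, 2026.

[10] Y. Zhang, N. Espitia, J. Auriol, and H. Yu, "Event-triggered gain scheduling of 2×2 linear hyperbolic PDEs via neural operators," arXiv:2606.31052, 2026.

[11] I. Karafyllis and M. Krstic, "On the relation of delay equations to first-order hyperbolic partial differential equations," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 20, no. 3, 2014.

[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Transactions on Automatic Control*, vol. 45, no. 12, 2000.

[13] Ye. Yu. Romanenko and O. M. Sharkovsky, "Dynamical systems and simulation of turbulence," *Ukrainian Mathematical Journal*, vol. 59, no. 2, 2007.

[14] G. Chen, S.-B. Hsu, and J. Zhou, "Chaotic vibrations of the one-dimensional wave equation due to a self-excitation boundary condition. Part I: Controlled hysteresis," *Transactions of the American Mathematical Society*, vol. 350, 1998.

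[15] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 55, no. 2, 2010.
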